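# A Reduction from Chores Allocation to Job Insertion: Better Maximin Share Ratios for Four to Ten Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximin share (MMS) allocations of indivisible chores among $n$ agents with additive costs. By a reduction to MultiFit, Huang and Segal-Halevi obtained the approximation ratio $20/17$ for $4\le n\le 7$, and $13/11$ in general.

We give a different reduction to job scheduling, valid for every $n$. It shows that a complete allocation exists whenever each agent, separately, can always insert the next smallest chore into a partial allocation without touching the bundles she finds too costly. From it we obtain the ratio $9/8$ for four and five agents, and the ratios $17/15$, $41/36$, $39/34$, $15/13$ and $29/25$ for $n=6,\dots,10$, respectively. These hold for any number of chores and arbitrary additive costs. We do not improve the ratio for unrestricted instances with more than ten agents.

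## 1 Introduction

A set of $m$ chores must be divided among $n$ agents who disagree about their costs. The *maximin share* of an agent [5] is the optimal makespan of the chores on $n$ identical machines, with her costs as processing times. It is not always possible to keep every agent within her maximin share [4]. One therefore looks for the smallest multiple of it that can always be guaranteed.

Huang and Lu [13] introduced Heterogeneous First Fit Decreasing (HFFD) and proved the ratio $11/9$. Huang and Segal-Halevi [14] showed that HFFD has the same worst-case ratio as the scheduling algorithm MultiFit [6]. Thus HFFD inherits the mistakes that MultiFit makes even on identical agents, for whom an exact MMS allocation trivially exists.

Can chores allocation be reduced to a scheduling question that does not depend on a particular greedy rule? We show that it can.

### 1.1 Our contribution

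Give each agent a cost threshold, and reveal the chores from largest to smallest. An agent has the *insertion property* if she can add the next chore to any partition of the revealed chores by rearranging only the bundles that are within her threshold, keeping them within it.

**Theorem 1 (Informal).** *For any $n$, if all agents rank the chores in the same order and all have the insertion property, then some complete allocation respects all thresholds.*

Theorem 1 is proved in Section 4. Our main result follows by verifying its hypothesis.

**Theorem 2.** *For $4\le n\le 10$, every instance with $n$ agents and additive costs has a $\rho_n$-MMS allocation, where $\rho_n$ is given in Table 1.*

| $n$ | 4, 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| Ratio in [14] | 20/17 | 20/17 | 20/17 | 13/11 | 13/11 | 13/11 |
| $\rho_n$ | **9/8** | **17/15** | **41/36** | **39/34** | **15/13** | **29/25** |
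| $\rho_n$, rounded | 1.125 | 1.133 | 1.139 | 1.147 | 1.154 | 1.160 |

*Table 1: Approximation ratios. For comparison, $20/17\approx1.176$ and $13/11\approx 1.182$.*

For an arbitrary number of agents, we obtain a guarantee when the costs avoid a middle range.

**Theorem 3.** *Let $n$ be arbitrary and $0<\varepsilon<1/5$. Suppose that costs are additive, and that each chore costs each agent either at most $\varepsilon$ times her MMS or at least $\frac13-\frac{5\varepsilon}{12}$ times her MMS. Then a $(1+\varepsilon)$-MMS allocation exists.*

Theorems 2 and 3 are proved in Section 5. Section 6 gives an FPTAS for the ratios of Theorem 2. For unrestricted instances with $n\ge 11$ we prove no new ratio.

### 1.2 Related Work

**Job scheduling.** Minimal counterexamples and domination between bundles go back to the analysis of MultiFit by Coffman, Garey and Johnson [6]. They also underlie the Tidy-Up procedure of [14]. Section 5.1 adapts these ideas.

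**Chores.** For three agents, Li, Zhang and He [15] proved the ratio $44/43$, matching an example of Feige, Sapir and Tauber [9]. For four agents, Ezra and Garbuz [7] gave the lower bound $31/30$. Lin, Liu, Tao, Wu and Zhang [16] showed that the optimal ratio tends to $1$ as $n\to\infty$; their guarantees require $n$ to be sufficiently large. Garg, Huang and Segal-Halevi [10] improved on $13/11$ for factored and personalized bivalued costs. To our knowledge, the ratios of [14] are the best published ones for general additive costs and $4\le n\le10$.

**Goods.** The closest relative of Theorem 1 is the lone-divider method, in the matching form of Aigner-Horev and Segal-Halevi [1]. The residual maximin share [2, 8] captures the single-agent condition behind that method. Its analogue for chores asks an agent to pack whatever remains after any bundles she rejects are removed. The insertion property asks this only when the remainder without its smallest chore is already packable. The lexicographic signature in our proof is in the spirit of Haxell [11] and of Asadpour, Feige and Saberi [3].

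### 1.3 Overview of the Technique

The proof has two steps.

1) We allocate the chores one by one. Some agents may leave with their bundles if all agents who stay reject those bundles. We take a run in which agents leave as early as possible. If it stops before the last chore, an agent who stayed performs an insertion, and we replay the whole run using her new partition. The replay gets further, which is a contradiction.

2) We examine a minimal failure of the insertion property. A volume bound shows that, with few agents, either at most two bundles are rejected or all revealed chores are fairly large. In both cases we empty some parts of the MMS partition into the space vacated by the rejected bundles.

## 2 Preliminaries

### 2.1 Agents and Chores

Let $\mathcal N$ be the set of $n$ agents and $\mathcal M$ the set of $m$ chores. Agent $i$ has a nonnegative additive cost function $v_i$. Parts of a partition may be empty. An *allocation* is a partition of $\mathcal M$ into $n$ bundles, one for each agent.

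**Definition 1 (Maximin share).** $\mathrm{MMS}_i$ is the minimum of $\max_j v_i(P_j)$ over all partitions $(P_1,\dots,P_n)$ of $\mathcal M$. An allocation is *$\alpha$-MMS* if the bundle of each agent $i$ costs her at most $\alpha\cdot\mathrm{MMS}_i$.

An agent with $\mathrm{MMS}_i=0$ can take all chores at no cost, so we assume that all shares are positive.

An instance has *identical order* (IDO) if the chores can be numbered so that $v_i(c_1)\ge\dots\ge v_i(c_m)$ for all $i$.

**Lemma 1 ([13]).** *Form an IDO instance by sorting each agent's list of chore costs. If it has an $\alpha$-MMS allocation, then so does the original instance.*

Sorting preserves the shares and the hypothesis of Theorem 3. From now on the instance is IDO, and $\mathcal M_t=\{c_1,\dots,c_t\}$.

### 2.2 Thresholds

Each agent $i$ is given a threshold $h_i\ge0$. She *accepts* a bundle $B$ if $v_i(B)\le h_i$, and otherwise she *rejects* it. An agent who accepts a bundle accepts all of its subsets.

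## 3 From one cost function to many

The following condition involves only one cost function.

**Definition 2 (Insertion property).** Agent $i$ has the *insertion property* if, for every $t<m$ and every partition $(A_1,\dots,A_n)$ of $\mathcal M_t$, there is a partition $(A'_1,\dots,A'_n)$ of $\mathcal M_{t+1}$ such that for every $j$:

- if she rejects $A_j$, then $A'_j=A_j$;
- if she accepts $A_j$, then she accepts $A'_j$.

**Example 1.** Let $n=4$ and let the costs be $5,5,5,3,3,3,2,2,2,2$. The MMS is $8$. Take a threshold in $[8,9)$, and partition the first nine chores as
$$\{3,3,3\},\ \{5,2\},\ \{5,2\},\ \{5,2\}.$$
The first bundle is rejected and must stay. Each of the other three must hold one chore of cost $5$ and at most one of cost $2$, so the tenth chore cannot be inserted. Adding $n-4$ chores of cost $8$ gives the same failure for every $n\ge4$. Hence $9/8$ is the best ratio at which the insertion property can always hold. ∎

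## 4 Reduction from Allocation to Insertion

For a partition $\mathbf A=(A_1,\dots,A_n)$, write $A_j^r=A_j\cap\mathcal M_r$. A set $N$ of agents *can be matched* to a set $J$ of indices *at time $r$* if there is a bijection $\sigma:N\to J$ such that each $i\in N$ accepts $A^r_{\sigma(i)}$.

**Definition 3 (Run).** A *run of length $t$* consists of a partition $\mathbf A$ of $\mathcal M_t$ and nonempty sets
$$\mathcal N=N_0\supseteq\dots\supseteq N_t,\qquad [n]=J_0\supseteq\dots\supseteq J_t,\qquad |N_r|=|J_r|,$$
such that for $r=1,\dots,t$:

- **(R1)** $c_r\in A_j$ for some $j\in J_{r-1}$;
- **(R2)** $N_{r-1}$ can be matched to $J_{r-1}$ at time $r$;
- **(R3)** every agent of $N_r$ rejects $A_j^r$ for every $j\in J_{r-1}\setminus J_r$.

By (R3), the matching in (R2) maps $N_r$ onto $J_r$, and therefore $N_{r-1}\setminus N_r$ onto $J_{r-1}\setminus J_r$. By (R1), $A_j=A_j^r$ whenever $j\notin J_r$. Combining these matchings gives every bundle $A_j$ a distinct *owner* who accepts it. If $j\in J_r$, the owner of $A_j$ lies in $N_r$.

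The *signature* of a run is the vector $(|N_1|,\dots,|N_t|,\infty,\dots,\infty)$ with $m$ entries. A run of length $0$ exists, and there are finitely many runs. Fix an *optimal run*, meaning one with lexicographically smallest signature.

**Lemma 2.** *Consider a run of length $r$ whose signature agrees with the optimal one in the first $r$ entries. For all $i\in N_r$ and $j\in J_r$, the set $N_r\setminus\{i\}$ can be matched to $J_r\setminus\{j\}$ at time $r$.*

*Proof.* For $r=0$ all bundles are empty, and the claim is clear. Let $r\ge1$ and suppose that the claim fails. For $S\subseteq N_r$, let $\Gamma(S)$ be the set of $j'\in J_r$ such that some agent of $S$ accepts $A^r_{j'}$.

By Hall's theorem, some nonempty $S\subseteq N_r\setminus\{i\}$ has $|\Gamma(S)\setminus\{j\}|<|S|$. Since $N_r$ can be matched to $J_r$ at time $r$, it follows that $|\Gamma(S)|=|S|$. Replace $(N_r,J_r)$ by $(S,\Gamma(S))$. Conditions (R1)–(R3) still hold, and the signature is smaller than the optimal one, a contradiction. ∎

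**Theorem 1.** *In an IDO instance in which every agent has the insertion property, there is an allocation in which every agent accepts her bundle.*

*Proof.* Let the optimal run have length $t$, partition $\mathbf A$, and sets $N_r,J_r$. If $t=m$, give each bundle to its owner.

Suppose that $t<m$, and choose $\omega\in N_t$. Her insertion property turns $\mathbf A$ into a partition $\mathbf A'$ of $\mathcal M_{t+1}$. By (R3), she rejects $A_j$ for every $j\notin J_t$, so $A'_j=A_j$ for these $j$. Put $N_{t+1}=N_t$ and $J_{t+1}=J_t$.

We show by induction on $r\le t+1$ that the restriction of $\mathbf A'$ to $\mathcal M_r$, with the same sets, is a run of length $r$. This is trivial for $r=0$. Assume it for $r-1$, and let $c_r\in A'_j$.

We first show that $j\in J_{r-1}$ and that some $i\in N_{r-1}$ accepts $A'_j$.

- If $\omega$ accepts $A_j$, then $j\in J_t\subseteq J_{r-1}$, and we take $i=\omega$.
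- Otherwise $A'_j=A_j$. Then $r\le t$, and $j\in J_{r-1}$ by (R1) for the optimal run. We take $i$ to be the owner of $A_j$ in that run.

This proves (R1).

Apply Lemma 2 to the new run of length $r-1$. It matches $N_{r-1}\setminus\{i\}$ to $J_{r-1}\setminus\{j\}$ at time $r-1$. These bundles do not change at time $r$, so adding the pair $(i,j)$ proves (R2). The bundles indexed by $J_{r-1}\setminus J_r$ are the same in $\mathbf A$ and $\mathbf A'$, which proves (R3).

We have obtained a run of length $t+1$. Its signature agrees with the optimal one in the first $t$ entries and is finite in the next. This contradicts optimality. ∎

## 5 Proving the Insertion Property

We now consider a single cost function $v$. We scale it so that the MMS is $\mu$ and the threshold is
$$\tau=\mu+1.$$
The corresponding ratio is $1+1/\mu$. A *bin* is a set of cost at most $\tau$.

### 5.1 Minimal obstructions

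**Definition 4 (Obstruction).** Let $s\ge 0$. A *$(\mu,s)$-obstruction of order $n$* consists of:

- a finite set $M$ of chores, each of cost at least $s$, and a chore $z\in M$ of cost exactly $s$;
- a partition of $M$ into $n$ *blocks*, each of cost at most $\mu$;
- $k\ge0$ disjoint *heavy bundles* in $M\setminus\{z\}$, each of cost more than $\tau$.

Chores in heavy bundles are *removed*. The others are *remaining*, and they form a set $R$. We require that $R\setminus\{z\}$ can be partitioned into $n-k$ bins, and that $R$ cannot. A partition of $R\setminus\{z\}$ into $n-k$ bins is called a *packing*.

A failure of the insertion property gives an obstruction of order $n$. Take $M=\mathcal M_{t+1}$ and $z=c_{t+1}$. The blocks are the parts of an MMS partition restricted to $M$, and the heavy bundles are the rejected bundles.

**Lemma 3.** *In an obstruction, $k\ge1$, every bin of every packing costs more than $\tau-s$, and*
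$$(n-k-1)\,s>n. \tag{1}$$
*In particular, $s>1$.*

*Proof.* If $k=0$, the blocks partition $R$ into $n$ bins. A bin of cost at most $\tau-s$ could take $z$. Finally, $n\mu\ge v(M)>k\tau+(n-k)(\tau-s)+s$, which rearranges to (1). ∎

For fixed $\mu$ and $s$, an obstruction is *minimal* if it has the smallest order and, subject to that, the fewest chores.

**Lemma 4.** *A minimal obstruction has the following properties.*

1. *No heavy bundle, and no bin of any packing, contains two chores of the same block.*
2. *Every block and every bin of a packing has at least two chores. Every heavy bundle has at least three.*
3. *If $\{a,b\}$ is a bin of a packing and the block of $a$ is $\{a,p\}$, then $p$ is removed.*

*Proof.* (1) Otherwise, glue the two chores into one whose cost is their sum. A packing still exists, and gluing cannot make $R$ fit into $n-k$ bins. This gives an obstruction with fewer chores.

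Next we record a domination rule. Let $D$ be a heavy bundle or a bin of a packing, and let $P$ be a block.

> $(*)$ It is impossible that $P\subseteq D$, or that $v(P\setminus D)\le v(d)$ for some $d\in D\setminus P$.

Indeed, we could delete the chores of $D$, move $P\setminus D$ (if nonempty) to the block of $d$, and discard the block $P$. If $D$ is heavy, then $R$ and $n-k$ are unchanged. If $D$ is a bin, the other bins form a packing, and $R\setminus D$ does not fit into $n-k-1$ bins. Either way we get an obstruction of order $n-1$.

(2) Rule $(*)$ excludes empty blocks and blocks $\{x\}$ with $x\ne z$. It also excludes the block $\{z\}$, by taking for $d$ any chore of a heavy bundle. Hence every chore costs at most $\mu-s$, and by Lemma 3 every bin of a packing has at least two chores.

A heavy bundle clearly has at least two chores. If it were $\{y,y'\}$, the rest of the block of $y$ would cost at most $\mu-v(y)<v(y')$, contrary to $(*)$.

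(3) By $(*)$ we have $v(p)>v(b)$, so $p\neq z$. If $p$ were remaining, exchanging $p$ and $b$ would give a packing with the bin $\{a,p\}$. This contradicts (1). ∎

Fix a packing. A bin with exactly two chores is a *bad pair* if both chores lie in blocks with at least three chores. Let $\beta$ be the number of bad pairs, and $n_j$ the number of blocks with exactly $j$ chores.

**Lemma 5.** *In a minimal obstruction, with $B$ ranging over the heavy bundles,*
$$\sum_{j\ge3}(j-2)\,n_j\ \ge\ 1+\sum_B(|B|-2), \tag{2}$$
$$\beta+\sum_{j\ge4}(j-3)\,n_j\ \ge\ 1+\sum_B(|B|-3). \tag{3}$$

*Proof.* The $n$ blocks partition $M$. The heavy bundles and the bins, $n$ sets in all, partition $M\setminus\{z\}$. Subtracting $2$ from the cardinality of each set gives (2).

Subtracting $3$ instead gives (3), provided that at most $\beta+n_2$ bins have two chores. By Lemma 4(3), each such bin that is not a bad pair contains the only remaining chore of some two-chore block. So there are at most $n_2$ of these. ∎

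### 5.2 The approximation ratios

**Lemma 6.** *No minimal $(\mu,s)$-obstruction satisfies any one of the following conditions.*

- **(a)** *$\mu>5$ and $s\ge(4\mu-5)/12$.*
- **(b)** *$k=2$, $\ 5<\mu\le15/2$, and $s\ge(\mu-2)/3$.*
- **(c)** *$k=1$, $\ 6\le\mu\le8$, and $s\ge\max\{(\mu-3)/3,\ (3\mu-5)/12\}$.*

The proof is given in Appendix A. We now derive the two remaining theorems.

*Proof of Theorem 2.* Choose a row $(N,\mu)$ of Table 2, and suppose that there are at most $N$ agents. Note that $1+1/\mu=\rho_N$. Give agent $i$ the threshold $\rho_N\cdot\mathrm{MMS}_i$.

If some agent lacks the insertion property, then for some $s$ there is a minimal $(\mu,s)$-obstruction of order $n\le N$. By (1),
$$s>\frac{n}{n-k-1}\ge\frac{N}{N-k-1}.$$
In each entry of Table 2, the left side is this lower bound on $s$ (taken at $k=3$ in the last column). The right side is the bound that Lemma 6 requires. We use part (c) for $k=1$, part (b) for $k=2$, and part (a) for $k\ge3$. The one exception is $N=5$, $k=2$, where we use part (a).

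| $N$ | $\mu$ | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|---|
| 5 | 8 | 5/3 ≥ 5/3 | 5/2 ≥ 9/4 | 5 ≥ 9/4 |
| 6 | 15/2 | 3/2 ≥ 3/2 | 2 ≥ 11/6 | 3 ≥ 25/12 |
| 7 | 36/5 | 7/5 ≥ 7/5 | 7/4 ≥ 26/15 | 7/3 ≥ 119/60 |
| 8 | 34/5 | 4/3 ≥ 77/60 | 8/5 ≥ 8/5 | 2 ≥ 37/20 |
| 9 | 13/2 | 9/7 ≥ 29/24 | 3/2 ≥ 3/2 | 9/5 ≥ 7/4 |
| 10 | 25/4 | 5/4 ≥ 55/48 | 10/7 ≥ 17/12 | 5/3 ≥ 5/3 |

*Table 2: Checking the conditions of Lemma 6.*

Every case contradicts Lemma 6. So all agents have the insertion property, and Theorem 1 gives the allocation. ∎

*Proof of Theorem 3.* Put $\mu=1/\varepsilon>5$, and give agent $i$ the threshold $(1+\varepsilon)\mathrm{MMS}_i$. After scaling, each of her chores costs at most $1$ or at least $(4\mu-5)/12$. A failure of the insertion property would give a minimal obstruction with $s$ in one of these ranges. Lemma 3 excludes the first range, and Lemma 6(a) excludes the second. Now apply Theorem 1. ∎

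## 6 An FPTAS for four to ten agents

Horowitz and Sahni [12] gave an FPTAS for makespan minimization on a fixed number of unrelated machines. It makes Theorem 2 constructive in a standard way.

**Corollary 1.** *For $4\le n\le10$, rational additive costs and $0<\delta\le 1$, a $(1+\delta)\rho_n$-MMS allocation can be computed in time polynomial in the input size and $1/\delta$.*

*Proof.* Run the FPTAS on $n$ copies of agent $i$ to obtain $u_i$ with $\mathrm{MMS}_i\le u_i\le(1+\delta/3)\mathrm{MMS}_i$. By Theorem 2, the scheduling instance with processing times $v_i(c)/u_i$ has optimal makespan at most $\rho_n$. One more call to the FPTAS gives each agent cost at most $(1+\delta/3)^2\rho_n\mathrm{MMS}_i\le(1+\delta)\rho_n\mathrm{MMS}_i$. ∎

## 7 Future Work

Theorem 1 and Lemma 6 hold for every $n$. The restriction to ten agents enters only through inequality (1), which excludes obstructions that have both several heavy bundles and very small chores.

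Does the insertion property hold at ratio $9/8$ for every $n$? By Theorem 1, a positive answer to this question about identical machines would give $9/8$-MMS allocations in general. By Example 1, going below $9/8$ requires a weaker single-agent condition or a different argument.

# APPENDIX

## A Repacking the remaining chores

We prove Lemma 6. Fix a minimal obstruction. In each case we reach a contradiction by fitting $R$ into $n-k$ bins. In inequalities, a chore stands for its cost.

We start from the $n$ blocks with their removed chores taken out. A block that has lost a chore $y$ has free space at least $y+1\ge s+1$. By Lemma 4(1), a block loses at most one chore to each heavy bundle. The number of chores of a block always includes its removed chores.

### A.1 Any number of heavy bundles

The following construction is used for both (a) and (b). In both cases $\mu>5$ and $3s\ge\mu-2$, which imply
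$$\frac{\mu-s}{2}\le\frac\tau3\le s+1,\qquad \mu-2s\le\frac\tau3+1,\qquad 2(\mu-2s)\le\tau,\qquad 2\mu-2s-\frac\tau3\le\tau. \tag{4}$$

Let $f$ be the number of heavy bundles with at least four chores. In each of the other $k-f$, mark one largest chore as *major*. A major chore costs more than $\tau/3$.

In a three-chore block, call one largest chore the *leader* and the other two its *companions*. A leader costs at most $\mu-2s$. A companion costs at most $(\mu-s)/2\le\tau/3$, so it is never major.

Suppose that
$$\text{every block has at most three chores, and at least } g:=k+f \text{ blocks have three.} \tag{5}$$

**The construction.** Choose the $g$ three-chore blocks with the largest leaders. Let $\lambda$ be the smallest chosen leader. Every companion in a chosen block costs at most $\mu-\lambda-s$. Discard the chosen blocks and open $f$ new bins, so that there are $n-k$ bins. We must place the remaining chores of the chosen blocks.

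Give each unchosen block one *slot* for each of its removed chores, and give each new bin two slots. A slot is *wide* if it belongs to a major chore or to a new bin. Suppose that the chosen blocks contain $d$ removed chores, of which $d'$ are major. Then:

- There are $3g-d$ chores to place, and at least $3(k-f)+4f-d+2f=3g-d$ slots.
- At most $g-d'$ of these chores are leaders, and there are $(k-f)-d'+2f=g-d'$ wide slots.

So we can put the leaders in distinct wide slots, and then the companions in any distinct free slots. Call an unchosen block *critical* if it has three chores, at least two of them removed, and it receives a leader.

**Claim 1.** *After any such assignment, only a critical block can cost more than $\tau$.*

*Proof.* By (4), a block with one slot can take a companion, and it can take a leader if the slot is wide. A new bin, or a two-chore block with both chores removed, receives cost at most $2(\mu-2s)\le\tau$.

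It remains to consider a three-chore block with at least two slots that receives only companions. If all chores now in it cost at most $\tau/3$, we are done. Otherwise it has kept a chore $w$ with $\tau/3<w\le\lambda$. Its cost is then at most
$$w+2(\mu-\lambda-s)\le2\mu-2s-w<\tau. \qquad ∎$$

A critical block has exactly one major chore, which is its original leader. So it receives exactly one leader, and $\lambda>\tau/3$. Every other chore now in it, whether kept or received, costs less than $\mu-\tau/3-s$.

*Proof of Lemma 6(a).* Here $4s>\mu$, so blocks have at most three chores. By (2), $n_3\ge1+k+f$. Thus (5) holds. A critical block costs less than
$$(\mu-2s)+2\left(\mu-\frac\tau3-s\right),$$
and this is at most $\tau$ because $12s\ge4\mu-5$. Together with Claim 1, this fits $R$ into $n-k$ bins. ∎

### A.2 Two heavy bundles

*Proof of Lemma 6(b).* Since $5s>\mu$, blocks have at most four chores. Each block has at most two removed chores. By (2),
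$$n_3+2n_4\ge3+f.$$

**Case 1: $n_3+n_4\le1+f$.** Then $n_4\ge2$, and hence $f\ge1$. Discard two four-chore blocks. At most $f-1$ other blocks have more than two chores.

Each chore of a discarded block costs at most $\mu-3s\le2$. So it is not major, and it fits into any block that has lost a chore. Each discarded block has at least two remaining chores, and any two of its chores cost at most $\mu-2s$ together. A two-chore block that has lost both chores can take any three of the discarded chores.

If $f=2$, at least eight chores are removed, so it suffices to place one chore for each chore removed from the other blocks. At most one of these blocks has more than two chores and has lost two. Give it two chores from the same discarded block. Its cost is then at most $2(\mu-2s)\le\tau$.

If $f=1$, at least seven chores are removed, and all other blocks have two chores. Put two chores from the same discarded block in the place of the major chore, which (4) allows. Place the others one for each further removed chore outside the discarded blocks.

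**Case 2: $n_3+n_4\ge2+f$.** In every four-chore block, glue two remaining chores into one. It suffices to pack the glued instance. Condition (5) now holds, so the construction and Claim 1 apply.

A critical block has two slots and keeps one chore, of cost less than $\mu-\tau/3-s$. By (4), it stays within $\tau$ if it receives total cost at most $\mu-s$. This holds if its new leader comes alone, or comes with one of its own companions, or is the smallest chosen leader $\lambda$.

If $f=2$, there are no major chores and hence no critical blocks.

If $f=1$, assign the remaining leaders in decreasing order, filling the new bin first. Only $\lambda$ can reach a critical block, so we are done.

Let $f=0$, so that exactly six chores are removed. Let $P$ and $P'$ be the chosen blocks, with leaders $L\ge\lambda$ respectively. We are done unless $L$ is placed in a critical block $H$ and both companions of $L$ are removed. In that case $P$ and $H$ contain four removed chores, exactly one of them major. Let $y$ and $y'$ be the other two removed chores, with $y'$ major.

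Suppose first that $y$ and $y'$ lie in one block. The remaining chores of this block, $P$ and $H$ cost less than $3\mu-2\tau<\tau$ in total. Merging these three blocks leaves $n-2$ bins.

Otherwise, let $h\in\{1,2\}$ be the number of the chores $y,y'$ that lie outside $P'$. Each of these is the only removed chore of its block. The block $P'$ has $h+1$ remaining chores. Place all but a smallest one, $u$, in these $h$ slots. If $\lambda$ is remaining, then $y'\notin P'$, and we put $\lambda$ in the slot of $y'$.

If $u$ fits into $H$ or into one of these $h$ blocks, we are done. Suppose that it does not. These $h+1$ bins, together with $u$, hold all remaining chores of $h+3$ blocks, and those blocks contain both heavy bundles. Therefore
$$(h+1)(\tau-u)+u<(h+3)\mu-2\tau,$$
that is, $hu>h+3$. It follows that
$$\mu\ge v(P')\ge(h+1)u>\frac{(h+1)(h+3)}{h}\ge\frac{15}2,$$
a contradiction. ∎

### A.3 One heavy bundle

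Assume condition (c). From $3s\ge\mu-3$ and $6\le\mu\le8$ we get
$$2s\ge\mu-5,\qquad 4s\ge\mu-2,\qquad 5s\ge\mu-1. \tag{6}$$
Let $\ell\ge3$ be the number of removed chores. They lie in distinct blocks. A chore is *small* if it costs at most $s+1$, and *large* otherwise.

A *merge* takes $j\ge1$ blocks and puts some of their remaining chores into $j-1$ bins. Its *residue* $X$ is the set of all other chores of these $j$ blocks, including the removed ones. In particular, every block is the residue of a merge with $j=1$.

Each removed chore $y\notin X$ leaves a *hole* of capacity $y+1$ in an untouched block. The remaining chores of $X$ cannot all be placed in the holes, since then $R$ would fit into $n-1$ bins. Call the merge *admissible* if $X$ has no large remaining chore, or has exactly one and that chore fits in some hole.

**Claim 2.** *Consider an admissible merge with $h$ holes. For some $q>1$, the residue $X$ has at least $h+1$ remaining chores of cost at least $q$, and*
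$$(h-1)(q-1)>\tau+1-v(X). \tag{7}$$
*Consequently, $|X|>\ell$ and $v(X)>\mu$.*

*Proof.* Place the remaining chores of $X$ in decreasing order, each in any hole where it fits. Let $q$ be the first chore that fits nowhere. By admissibility it is small, so every hole already holds a chore of cost at least $q$. This gives the $h+1$ chores. Since $X$ also contains $\ell-h$ removed chores, $|X|>\ell$.

Let $V$ be the total cost of the remaining chores of $X$. The removed chores outside $X$ cost more than $\tau-v(X)+V$ in total. The hole of $y$ has received more than $y+1-q$. Hence
$$V-q>\tau-v(X)+V+h(1-q),$$
which is (7).

If $v(X)\le\mu$, then (7) gives $h\ge2$ and $q>(h+1)/(h-1)$. But then $v(X)>(h+1)^2/(h-1)\ge8\ge\mu$, a contradiction. ∎

Applied to a single block, Claim 2 gives the following.

> $(**)$ Every block has a large remaining chore. If it has only one, that chore fits in no hole outside the block.

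**Claim 3.** *No block has more than four chores. A four-chore block has exactly one large chore, and this chore is remaining. If a four-chore block exists, then $\ell\ge5$.*

*Proof.* In a block with five or more chores, every chore costs at most $\mu-4s\le s+1$, contrary to $(**)$.

In a four-chore block, the second largest chore costs at most $(\mu-2s)/2\le s+1$. By $(**)$, the largest chore $x\le\mu-3s$ is large and remaining, and every removed chore outside the block costs less than $x-1$. A removed chore inside the block costs at most $\mu-x-2s$. If $\ell\le4$, the heavy bundle therefore costs at most
$$3(x-1)+\max\{x-1,\ \mu-x-2s\}\le\max\{4\mu-12s-4,\ 3\mu-8s-3\}\le\tau.$$
The last step uses $12s\ge3\mu-5$ and $4s\ge\mu-2$. This is a contradiction. ∎

Write $P_x$ for the block of a chore $x$.

**Claim 4.** *Let $\{a,b\}$ be a bad pair with $a\ge b$.*

1. *Both $a$ and $b$ are large, and $s<3$.*
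2. *The block $P_a$ has three chores. The two other than $a$ are small, and each costs less than both $b-1$ and $\tau/3$.*
3. *If $P_b$ has three chores, its smallest chore is small.*
4. *If a three-chore block contains a chore $w$ and a large chore other than $w$, then $a+w\le\tau$.*

*Proof.* We have $a\le\mu-2s$, and $a+b>\tau-s$ by Lemma 3.

(1) These two bounds give $b>s+1$. They also give $2(\mu-2s)>\tau-s$, so $3s<\mu-1\le7$.

(2) By (6), $a>(\tau-s)/2\ge\mu-3s$, so $P_a$ has exactly three chores. Each of the other two costs at most $\mu-a-s$. This is less than $b-1$ and less than $(\mu-1-s)/2$. Since $3s\ge\mu-3$, the last quantity is at most $s+1$ and at most $\tau/3$.

(3) The smallest chore costs at most $(\mu-b)/2<(\mu-1-s)/2\le s+1$.

(4) Here $w<\mu-1-2s$, so $a+w<2\mu-1-4s\le\tau$ by (6). ∎

*Proof of Lemma 6(c).* By (3) and Claim 3, $\beta+n_4\ge\ell-2$.

**Case 1: $\ell\ge5$.** We find a merge whose residue has at most five chores and no large remaining chore. This contradicts Claim 2.

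Suppose that there are two four-chore blocks, with large chores $x\ge x'$. The block $P_x$ has at least two further remaining chores, and the smaller of two such chores, $u$, costs at most $(\mu-x-s)/2$. Using $x\le\mu-3s$, we get $x+x'+u\le2\mu-5s\le\tau$. Merge the two blocks into the bin $\{x,x',u\}$.

Otherwise $n_4\le1$, so there are two bad pairs $\{a,b\}$ and $\{a',b'\}$, with $a\ge b$ and $a'\ge b'$. If $b$ is the only large remaining chore of $P_b$, merge $P_a$ and $P_b$ into the bin $\{a,b\}$.

If not, then $P_b$ has three chores: two large remaining chores $w,u$ and one small chore. The blocks $P_a$, $P_{a'}$ and $P_b$ are distinct, because each of the first two has exactly one large chore. By Claim 4(4), we can merge them into the bins $\{a,w\}$ and $\{a',u\}$.

**Case 2: $\ell\le4$.** Now $n_4=0$, so there is a bad pair $\{a,b\}$ with $a\ge b$, and both of its blocks have three chores. Let $w$ be the largest remaining chore of $P_b$. Then $a+w\le\tau$, either because $w=b$ or by Claim 4(4). Merge $P_a$ and $P_b$ into the bin $\{a,w\}$. The residue $X$ has four chores, and
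$$v(X)\le2\mu-a-b<\mu-1+s. \tag{8}$$

We show that this merge is admissible. A large remaining chore $u$ of $X$ must lie in $P_b$. In that case $P_b=\{w,u,r\}$ with $w\ge u$ and $r$ small, so $u$ is unique. Suppose that $u$ fits in no hole. Then each removed chore outside $X$ costs less than $u-1$. A removed chore in $P_a$ costs less than $b-1\le w-1$, and the only possible removed chore in $P_b$ is $r$. So the heavy bundle costs at most
$$(w-1)+2(u-1)+\max\{u-1,\ r\}.$$
This is at most $\tau$, because
$$w+3u-4\le2(\mu-s)-4\le\tau\qquad\text{and}\qquad w+2u+r-3\le\mu+u-3\le\tau.$$
Here we used $u\le w$, $\ w+u\le\mu-s$, inequality (6), and $u\le\mu/2\le4$. This contradiction proves admissibility.

By Claim 2, $\ell<|X|=4$. Hence $\ell=3$.

Let $y>\tau/3$ be the largest removed chore. By Claim 4(2), $y\notin P_a$, and so $(**)$ gives $a>y+1$. The other two chores $p,p'$ of $P_a$ therefore satisfy
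$$p+p'<\mu-\frac\tau3-1=\frac{2\mu-4}{3}\le\min\{4,\ y+1\}. \tag{9}$$

Let $h\le3$ be the number of holes of our merge, and let $q$ be as in Claim 2. By (7) and (8), $(h-1)(q-1)>3-s>0$, so $h\ge2$.

If $h=2$, then $X$ has exactly three remaining chores, and each costs at least $q>4-s$. One of them is $p$ or $p'$. But both of these cost less than $4-s$ by (9), a contradiction.

If $h=3$, put $p$ and $p'$ in the hole of $y$, which (9) allows. The other two removed chores together cost more than
$$\tau-y>\tau-a+1\ge2s+2.$$
So one of their holes has capacity more than $s+2\ge(\mu-s)/2$. It takes the second largest chore of $P_b$. The last hole takes the smallest chore of $P_b$, which is small. All chores of $X$ are placed, so $R$ fits into $n-1$ bins, a contradiction. ∎
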